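# EXACT RECOVERY THRESHOLDS FOR WEIGHTED ℓ₁-MINIMIZATION ASSISTED BY THRESHOLDING PURSUITS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy Pursuits assisted Weighted ℓ₁-minimization (GP-Wℓ₁) lets several greedy algorithms vote on the support of a $K$-sparse signal and turns the votes into weights. Its known guarantee improves on that of ℓ₁-minimization when the votes are accurate. We analyze the complete algorithm, votes included, for uniform noiseless recovery with large $K$. Suppose the voters are Subspace Pursuit, CoSaMP, or hard thresholding methods with step at most $\|\Phi\|^{-2}$, all started at zero. Then the exact threshold on the restricted isometry constant $\delta_{2K}$ is $1/2$, against $1/\sqrt2$ for plain ℓ₁-minimization. It is the same for gradual and binary weights and for any number of voters. We also determine it at every order $tK$, $t\ge2$. If Orthogonal Matching Pursuit joins the vote, the threshold for gradual weights lies in $(1/2,3/5]$ at order $2K$, and we locate it within $O(t^{-4})$ at order $tK$. For the four-voter committee originally proposed, the order-$2K$ threshold is below $2/3$, even if the fourth voter is an oracle.**

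***Index Terms*—Weighted ℓ₁-minimization, greedy pursuits, restricted isometry property, sharp thresholds**

## I. INTRODUCTION

Compressive Sensing seeks a $K$-sparse signal $x\in\mathbb R^n$ from measurements $y=\Phi x+v$, where $\Phi\in\mathbb R^{m\times n}$ and $\|v\|_2\le\epsilon$. The constant $\delta_r$ of the Restricted Isometry Property (RIP) is the smallest number such that

$$(1-\delta_r)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_r)\|z\|_2^2$$

for all $r$-sparse $z$. Non-integer orders are rounded up. For $t\ge4/3$, ℓ₁-minimization, or Basis Pursuit (BP), recovers all $K$-sparse signals from noiseless data if $\delta_{tK}<\sqrt{1-1/t}$. This constant is sharp [1], [2]. Faster alternatives include Orthogonal Matching Pursuit (OMP) [3], Subspace Pursuit (SP) [4], CoSaMP [5], Iterative Hard Thresholding (IHT) [6] and Hard Thresholding Pursuit (HTP) [7].

*Motivation and Relation to Prior Work:* Narayanan, Sahoo and Makur combined the two approaches, first with binary weights (GPABP) [8] and then with gradual weights (GP-Wℓ₁) [9]. Remark 2 of [9] gives a weaker RIP requirement than the corresponding one for BP, provided the votes are accurate enough. The votes, however, are computed from the same $\Phi$ and $y$, so their accuracy is not a free parameter. This article asks for the best guarantee that assumes only the RIP. For the voters listed above, we show that it is strictly worse than the guarantee for BP. Our counterexamples make the actual algorithms vote wrongly and make the weighted program fail, on a matrix for which BP always succeeds.

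## II. PRIOR WORKS

Given $w\in[0,1]^n$, weighted ℓ₁-minimization solves

$$\hat x\in\arg\min_z\ \|z\|_{1,w}:=\sum_iw_i|z_i|\quad\text{s.t. }\|\Phi z-y\|_2\le\epsilon.\tag{1}$$

Suppose that $G_i$ of $L$ voters pick location $i$. GP-Wℓ₁ sets $w_i=1-G_i/L$. GPABP sets $w_i=0$ if $G_i=L$ and $w_i=1$ otherwise. The voters in [9] are OMP, SP, IHT and a backtracking variant of OMP called BAOMP.

For a *given* support estimate, sufficient RIP conditions appear in [10]–[12]. For a wholly wrong estimate of size $K$ with weight zero, the condition of Chen and Li [12] is $\delta_{tK}<\sqrt{1-2/t}$, which is empty at $t=2$. Their sharpness example uses a prescribed estimate. Herzet *et al.* [13] consider a prescribed estimate with $g$ right and $b$ wrong locations, and obtain the sharp coherence condition $\mu<1/(2K-g+b-1)$. These examples do not show that a greedy algorithm would produce a largely wrong estimate.

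The closest negative result for data-dependent weights is that of Davies and Gribonval [1], who showed that iteratively reweighted ℓ₁-minimization does not pass $\delta_{2K}=1/\sqrt2$. We borrow matrices with a one-dimensional kernel from [1], [2], and the sparse decomposition argument from [2]. Theorem 4 uses residual decay estimates for OMP of the kind found in [14].

## III. RECOVERY THRESHOLDS OF GP-Wℓ₁

Let $H_K$ keep $K$ entries of largest magnitude. Call the entries of $\Phi^T(y-\Phi z)$ the *correlations* at $z$. A *thresholding pursuit* starts from $z=0$ and performs steps of the following two kinds, in any order.

- **(a)** Set $z\leftarrow H_K(z+\eta\Phi^T(y-\Phi z))$, where $0<\eta\le\|\Phi\|^{-2}$ and $\|\Phi\|$ is the spectral norm.
- **(b)** Enlarge $\operatorname{supp}z$ to a set $Q$ with $|Q|\ge K$ by adding any number of other locations, in order of decreasing absolute correlation. Set $z\leftarrow H_K(\Phi_Q^\dagger y)$, extended by zero off $Q$.

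It returns the support obtained after any one of its steps. This class contains SP and CoSaMP, as well as IHT and HTP under the usual descent restriction on $\eta$ stated in (a). OMP is treated separately. It runs for $K$ steps or until its residual vanishes. Ties may be broken arbitrarily throughout.

A *rule of depth* $\theta\in(0,1]$ sets $w_i=\varphi(G_i/L)$, where $\varphi(1)=1-\theta$ and $1-\theta u\le\varphi(u)\le1$ on $[0,1]$. Both GP-Wℓ₁ and GPABP have depth 1.

Fix a committee of voters and a rule. Their *threshold* $\Delta_t$ is the supremum of all $\delta$ with the following property. For all sufficiently large $K$, every $\Phi$ with $\delta_{tK}\le\delta$ and every $K$-sparse $x$, the unique solution of (1) with $y=\Phi x$ and $\epsilon=0$ is $x$.

For $t\ge2$ and $0\le\theta\le1$, define

$$\delta^*(t,\theta)=\frac{t-1}{\theta+\sqrt{\theta^2+(t-1)(t-2\theta)}}.\tag{2}$$

This is the unique root in $(0,1)$ of $t(1-\delta^2)-2\theta\delta(1-\delta)-1$, which is positive on $[0,\delta^*)$. We have $\delta^*\ge1/2$, $\delta^*(2,1)=1/2$ and $\delta^*(t,0)=\sqrt{1-1/t}$.

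### A. A Guarantee for Arbitrary Votes

**Theorem 1:** Let $x\in\mathbb R^n$, $\|y-\Phi x\|_2\le\epsilon$, and let $T$ be a set of locations. Let $U\ge\sum_{i\in T}w_i$ and $V\ge\sum_i(1-w_i)$ be positive integers. Suppose $\delta_r\le\delta$, where $0<\delta<1$ and

$$U+2\delta(1-\delta)V+1\le(1-\delta^2)r.\tag{3}$$

Then every solution of (1) satisfies $\|\hat x-x\|_2\le D_1\epsilon+D_2\|x_{T^c}\|_{1,w}$, where $D_1,D_2$ depend only on $\delta,r,U,V$.

*Proof:* Put $e=\hat x-x$ and $\zeta=\|x_{T^c}\|_{1,w}$. Minimality gives $\|e_{T^c}\|_{1,w}\le\|e_T\|_{1,w}+2\zeta$. Hence

$$\|e\|_1\le\Big[\|e_T\|_1+\sum_{i\notin T}(1-w_i)|e_i|\Big]+\|e_T\|_{1,w}+2\zeta.\tag{4}$$

The coefficients in the bracket lie in $[0,1]$ and sum to $\sum_Tw_i+\sum_i(1-w_i)\le U+V$. Let $B(l)$ be the sum of the $l$ largest $|e_i|$, padding with zeros if needed. Then $\|e\|_1\le B(U+V)+B(U)+2\zeta$.

Let $l=\lceil\delta V\rceil\in[1,V]$, and let $J$ index the $U+l$ largest entries of $e$. Since $B$ is concave, $B(U+V)-B(U)\le(V/l)(B(U+l)-B(U))$. The Cauchy–Schwarz inequality now gives

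$$\|e_{J^c}\|_1\le B(U)+\Big(\frac Vl-1\Big)\big(B(U+l)-B(U)\big)+2\zeta\le\sqrt\Gamma\,\|e_J\|_2+2\zeta,\tag{5}$$

where $\Gamma=U+(V-l)^2/l$. By (3),

$$\delta^2\Gamma+(1-\delta^2)(U+l)=U+2\delta(1-\delta)V+\frac{(l-\delta V)^2}{l}<(1-\delta^2)r.$$

Thus $r'=r-U-l$ is positive and $\delta^2\Gamma<(1-\delta^2)r'$.

Put $\tau=\|e_{J^c}\|_1/r'$. Form $J'$ by adding to $J$ the $l'<r'$ other locations where $|e_i|>\tau$. The part of $e$ outside $J'$ has entries bounded by $\tau$ and ℓ₁-norm at most $(r'-l')\tau$. By [2, Lemma 1.1], it is a convex combination of $(r'-l')$-sparse vectors $z$, supported off $J'$, with entries bounded by $\tau$. Write $a=\|e_{J'}\|_2$. For each such $z$, the RIP gives

$$a^2-\langle\Phi e_{J'},\Phi(e_{J'}+z)\rangle\le\delta a\sqrt{a^2+r'\tau^2}.$$

Averaging and using $\|\Phi e\|_2\le2\epsilon$, we get $a-\delta\sqrt{a^2+r'\tau^2}\le2\epsilon\sqrt{1+\delta}$. The left side has slope at least $1-\delta$ in $a$ and vanishes at $a=\delta\tau\sqrt{r'/(1-\delta^2)}$. Therefore

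$$\|e_J\|_2\le a\le\frac{\delta\,\|e_{J^c}\|_1}{\sqrt{(1-\delta^2)r'}}+\frac{2\epsilon\sqrt{1+\delta}}{1-\delta}.$$

After substituting (5), the coefficient of $\|e_J\|_2$ on the right is less than 1. This bounds $\|e_J\|_2$, and (5) then bounds the rest of $e$. □

### B. A Family of Counterexamples

Take integers $p,k\ge1$ and $N\ge0$, with $K=p+k$. Choose numbers $s_1\ge\dots\ge s_k\ge d>0$, and set $s_{k+1}=\dots=s_{k+N}=d$. Write $R_j=\sum_{i>j}s_i^2$, and assume

$$Nd<k,\qquad R_0>ps_1.\tag{6}$$

Divide the locations into blocks $P,M,W$ of sizes $p,k,k+N$. Set

$$h=(\mathbf 1_P,\mathbf 1_M,-s),\qquad x=(A\mathbf 1_P,\mathbf 1_M,0),\qquad A=1+R_0/p.$$

The amplitude $A$ is chosen so that $\langle h,x\rangle=\|h\|_2^2$. This will make the initial correlations vanish on $M$. Let $y=\Phi x$, where $\Phi$ is an $(n-1)\times n$ matrix with

$$\Phi^T\Phi=\gamma\big(I-hh^T/\|h\|_2^2\big),\qquad\gamma>0.$$

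Let $g$ be the fraction of $\|h\|_2^2$ lying outside the $r$ largest entries of $h$. Then $\gamma g\|z\|_2^2\le\|\Phi z\|_2^2\le\gamma\|z\|_2^2$ for all $r$-sparse $z$. The choice $\gamma=2/(1+g)$ gives

$$\delta_r\le\frac{1-g}{1+g}.\tag{7}$$

A *leading set* consists of $P$ and $k$ locations of $W$ with the largest values of $s$. It misses all of $M$, and it is unique if $s_k>d$.

**Lemma 1:** Every thresholding pursuit returns a leading set. So does OMP, provided

$$ks_j>R_{j-1},\qquad j=1,\dots,k.\tag{8}$$

*Proof:* Put $u(\lambda)=x-\lambda h$. Its entries are $A-\lambda$ on $P$, $1-\lambda$ on $M$, and $\lambda s_j$ on $W$. Let $\lambda_0=k/(k+Nd^2)$. By (6),

$$A-\lambda>\lambda s_1\ge\lambda d>1-\lambda\ge0\qquad\text{for }\lambda\in[\lambda_0,1].\tag{9}$$

The correlations at $z$ are $\gamma(u(\Lambda(z))-z)$, where $\Lambda(z)=\langle h,x-z\rangle/\|h\|_2^2$.

For a proper subset $Q$ of the locations, let $\lambda_Q=\langle h_{Q^c},x_{Q^c}\rangle/\|h_{Q^c}\|_2^2$. Then

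$$\Lambda(u(\lambda)_Q)=\frac{\lambda\|h_Q\|_2^2+\lambda_Q\|h_{Q^c}\|_2^2}{\|h\|_2^2}.\tag{10}$$

So the correlations at $u(\lambda_Q)_Q$ vanish on $Q$. Since $h$ has full support, $\Phi_Q$ is injective, and $u(\lambda_Q)_Q$ is the least squares fit on $Q$. If $Q$ contains all locations, the pseudoinverse gives $u(1)$.

For a leading set $S$, let $\mathcal C(S)$ be the convex hull of $0$ and the vectors $u(\lambda)_S$ with $\lambda\in[\lambda_0,1]$. Its nonzero members are positive on all of $S$. The map $\Lambda$ is affine, $\Lambda(0)=1$ and $\lambda_S=\lambda_0$. Hence (10) shows that $\Lambda(z)\in[\lambda_0,1]$ on $\mathcal C(S)$. It suffices to show that each step maps $z\in\mathcal C(S)$ to a nonzero member of $\mathcal C(S')$ for some leading set $S'$.

Step (a) thresholds $(1-\nu)z+\nu u(\Lambda(z))$, where $\nu=\eta\gamma\in(0,1]$. If $(1-\nu)z\ne0$, then by (9) the $K$ largest entries are exactly those on $S$, and the result lies in $\mathcal C(S)$. Otherwise the result is $\nu u(\Lambda(z))_{S'}$ for a leading set $S'$.

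In step (b), (9) shows that $Q$ contains a leading set, and that either $Q\subseteq P\cup W$ or $Q\supseteq P\cup W$. In the first case $\lambda_Q=k/(k+\|h_{W\setminus Q}\|_2^2)\in[\lambda_0,1]$. In the second case the fit is $u(1)_Q$. Either way, thresholding gives $u(\lambda)_{S'}$ with $\lambda\in[\lambda_0,1]$ and $S'$ leading.

Now consider OMP. While its selected set $Q$ is a proper subset of $P$, we have $0<\lambda_Q\le1$. Thus $A-\lambda_Q>\max\{1-\lambda_Q,s_1\}$, and it picks from $P$. After it has picked $P$ and $j-1$ largest locations of $W$, we have $\lambda_Q=k/(k+R_{j-1})$. Condition (8) says that $\lambda_Qs_j>1-\lambda_Q$. So it next picks a largest remaining location of $W$. □

**Lemma 2:** Let $\epsilon=0$. Every solution of (1) satisfies $\|\hat x-x\|_2\ge\|x\|_2/A$ in each of the following cases.

1. All voters return leading sets, $s_k>d$, the rule has depth $\theta$, and $Nd+(1-\theta)\sum_{j\le k}s_j<k$.
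2. The rule is gradual, a fraction $q$ of the voters return leading sets, the others return arbitrary sets, and $Nd+(1-q)\sum_{j\le k}s_j<qk$.

*Proof:* In both cases, the left side of the stated inequality is at least $\sum_{i\in W}w_i|h_i|$, and the right side is at most $\sum_{i\in M}w_i$. The feasible set is the line $\{u(\lambda)\}$. The cost $\|u(\lambda)\|_{1,w}$ is convex, and on $[0,1]$ its slope is $\sum_Ww_i|h_i|-\sum_{P\cup M}w_i<0$. Every minimizer therefore has $\lambda\ge1$. Finally, $\|h\|_2\ge\sqrt K\ge\|x\|_2/A$. □

### C. The Exact Threshold

**Theorem 2:** For every committee of thresholding pursuits, every rule of depth $\theta$ and every $t\ge2$,

$$\Delta_t=\delta^*(t,\theta).$$

In particular, GP-Wℓ₁ and GPABP with such a committee both have $\Delta_2=1/2$ and $\Delta_3=\sqrt3-1$.

*Proof:* Each voter picks at most $K$ locations, so $\sum_i(1-w_i)\le\theta K$. Apply Theorem 1 with $T=\operatorname{supp}x$, $U=K$, $V=\lceil\theta K\rceil$ and $r=\lceil tK\rceil$. For each $0<\delta<\delta^*$, condition (3) holds for large $K$. Thus $\Delta_t\ge\delta^*$.

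For the converse, put $b=(1-\delta^*)/\delta^*\le1$. The equation defining $\delta^*$ becomes $(t-1)b^2+2(t-1-\theta)b=1$. Cross-multiplication then verifies

$$\frac{b\,(1-(t-1-\theta)b)}{1+b+\theta b^2}=\frac b{2+b}=\frac{1-\delta^*}{1+\delta^*}.\tag{11}$$

Fix a small $\xi>0$ and choose

$$p=\lceil\xi K\rceil,\quad s_1=\dots=s_k=b,\quad d=(1-\xi)b,\quad N=\lfloor(1/b-1+\theta)k\rfloor.$$

For large $K$, we have $Nd+(1-\theta)kb<k$, and (6) holds. By Lemmas 1 and 2, recovery fails.

Let $K\to\infty$ and then $\xi\to0$. Then $\|h\|_2^2/K\to1+b+\theta b^2$, while the $r$ largest entries carry energy at most $K+(r-K)b^2$. The limit of $g$ is therefore at least the left side of (11). By (7), $\Delta_t\le\delta^*$. □

*Remark 1:* For small $\xi$ and large $K$, these matrices have $\delta_{tK}<\sqrt{1-1/t}$. BP therefore recovers every $K$-sparse signal from them. The assisted method has relative error at least $1/A$, which stays bounded away from zero as $K$ grows with $\xi$ fixed.

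*Remark 2:* The matrices need not be nearly square. Append, as a second diagonal block, a Gaussian matrix with a smaller RIP constant, and extend $x$ by zeros. All correlations and fits vanish on the new block, and (1) separates over the blocks. The failure thus persists with $m=O(K\log(n/K))$ and $n$ arbitrarily large.

### D. Committees That Contain OMP

The proof of $\Delta_t\ge\delta^*(t,\theta)$ applies to any voters that return at most $K$ locations. To mislead OMP as well, we use a decreasing sequence $s$.

**Theorem 3:** Let $t\ge2$. For a committee made of OMP and thresholding pursuits, in any proportion, the following hold.

1. Every rule of depth $\theta>0$ has $\Delta_t<\sqrt{1-1/t}$.
2. Every rule of depth 1 has $\Delta_2\le3/5$, $\Delta_3\le23/31$, and $\Delta_t=\delta^*(t,1)+O(t^{-4})$ as $t\to\infty$.

Moreover, the gradual rule has $\Delta_2<2/3$ for a committee of OMP, two thresholding pursuits and an arbitrary fourth voter.

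*Proof:* For $0<c<1$ and $0\le a\le1$, put

$$\beta=1-c(1-a),\qquad\sigma(\tau)=\frac c{1-c\max\{a-\tau,0\}},\quad0\le\tau\le1.$$

Then $\sigma'=-\sigma^2$ on $(0,a)$ and $\sigma=c$ on $[a,1]$. Since $\beta c+(1-a)c^2=c$,

$$\beta c+\int_\tau^1\sigma^2\le\sigma(\tau),\quad\text{with equality for }\tau\le a.\tag{12}$$

Take $p=\lceil\xi K\rceil$, $s_j=\sigma(j/k)$ for $j\le k$, $d=(1-\xi)c$ and $N=\lfloor\beta k/c\rfloor$. For small $\xi$ and large $K$, (6) holds. Since $\sigma$ is nonincreasing, (12) gives

$$R_{j-1}\le s_j^2+k\int_{j/k}^1\sigma^2+(1-\xi)k\beta c\le ks_j+\sigma(0)^2-\xi k\beta c<ks_j$$

for large $K$. By Lemma 1, OMP and all thresholding pursuits return the unique leading set. Also,

$$Nd<\beta k,\qquad\sum_{j\le k}s_j\le k\bar\sigma,\qquad\bar\sigma:=\int_0^1\sigma=c(1-a)-\ln(1-ca).$$

Assume $\beta>(t-2)c$. Let $K\to\infty$ and then $\xi\to0$. By (12), $\|h\|_2^2/K\to1+\sigma(0)$. The entries outside the $\lceil tK\rceil$ largest all have magnitude $d$, so $g$ tends to

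$$g(c,a)=\frac{c\,(\beta-(t-2)c)}{1+c/(1-ca)}.\tag{13}$$

It remains to choose $c$ and $a$ so that Lemma 2 applies, and then to use (7).

For claim 1, let $\delta_0=\sqrt{1-1/t}$ and $c=(1-\delta_0)/\delta_0$. Identity (11) with $\theta=0$ gives $g(c,0)=(1-\delta_0)/(1+\delta_0)<1$. At $a=0$, the numerator and denominator of (13) both have derivative $c^2$ in $a$. Hence $g(c,a)>g(c,0)$ for small $a>0$. At $a=0$ we have $\beta+(1-\theta)\bar\sigma=1-\theta c<1$. The inequality persists for small $a$, so case 1 of Lemma 2 applies.

For claim 2, take $a=1$. Then $\beta=1$, case 1 of Lemma 2 applies, and

$$g(c,1)=c(1-c)(1-(t-2)c).$$

For $t=2$ and $c=1/2$ this is $1/4$, which gives $3/5$. For $t=3$ and $c=1/3$ it is $4/27$, which gives $23/31$. For large $t$, take $c=b$ from (11) with $\theta=1$, so that $b=O(1/t)$. Then $g(b,1)=(1-b^3)\,b/(2+b)$. The map $g\mapsto(1-g)/(1+g)$ is 2-Lipschitz on $[0,1]$, so $\delta^*\le\Delta_t\le\delta^*+b^4$.

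For the last claim, take $t=2$, $c=0.6$ and $a=0.3$. Then $\beta=0.58$ and $\bar\sigma<0.62$, so $\beta+\bar\sigma/4<3/4$. Case 2 of Lemma 2 applies with $q=3/4$. Finally, $g(c,a)=0.348/(1+0.6/0.82)>1/5$, which gives $\Delta_2<2/3$. □

OMP can already make a wrong selection at $\delta_{K+1}=1/\sqrt K$ [15]. Nevertheless, at order $2K$ it is a strictly safer voter than any thresholding pursuit.

**Theorem 4:** Suppose the rule is gradual, every voter returns at most $K$ locations, and a fraction $\pi>0$ of the voters are OMP. Then $\Delta_2\ge1/2+\pi/2800$.

*Proof:* We claim that if $\delta_{2K}\le0.501$ and $K\ge280$, then OMP misses at most $(1-1/1400)K$ locations of $T=\operatorname{supp}x$. Given this, use Theorem 1 with $U=\lceil(1-\pi/1400)K\rceil$, $V=K$ and $r=2K$. Condition (3) becomes $U+1\le2(1-\delta)K$, and the theorem follows.

To prove the claim, rescale $\Phi$ so that $\|z\|_2^2/\kappa\le\|\Phi z\|_2^2\le\|z\|_2^2$ for $2K$-sparse $z$, where $\kappa=1.501/0.499<3.01$. After $j$ steps, let $S_j$ be the selected set, $E_j$ the squared residual norm, and $C_j$ the largest absolute correlation. Let $F$ and $M$ be the parts of $T$ that OMP finally finds and misses. We may assume $M\ne\emptyset$. We have

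$$E_j\ge\|x_{T\setminus S_j}\|_2^2/\kappa,\qquad E_j-E_{j+1}\ge C_j^2.\tag{14}$$

In particular, OMP runs for all $K$ steps. Scale $x$ so that $E_K=1$. Then $\|\Phi x_M\|_2^2\le\kappa$.

For $F'\subseteq T$, projecting the residual onto the span of $\Phi_{S_j\cup F'}$ gives

$$E_j-\operatorname{dist}^2(y,\operatorname{span}\Phi_{F'})\le\kappa|F'|C_j^2.\tag{15}$$

Let $E^\circ=\operatorname{dist}^2(y,\operatorname{span}\Phi_F)$. Project the columns indexed by $M\cup(S_K\setminus F)$ onto the orthogonal complement of $\operatorname{span}\Phi_F$. Their Gram matrix is a Schur complement, so its eigenvalues lie in $[1/\kappa,1]$. By Wielandt's inequality [16], the images of orthogonal vectors then have absolute cosine at most $(\kappa-1)/(\kappa+1)=0.501$. Apply this to $x_M$ and to vectors supported on $S_K\setminus F$. It gives $E_K\ge(1-0.501^2)E^\circ$, so $E^\circ<1.336$.

We count the steps $j=0,\dots,K-1$ in three ranges.

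*Steps with $E_j\le1.36$.* By (14) and (15) with $F'=T$, we have $E_{j+1}\le(1-1/(\kappa K))E_j$. There are thus at most $\kappa K\ln1.36<0.93K$ such steps.

*Steps with $1.36<E_j\le13$.* If $F=\emptyset$, then $E_0=E^\circ$ and there are none. Otherwise (15) with $F'=F$ shows that $E_j-E^\circ$ contracts by the factor $1-1/(\kappa|F|)$. There are at most $1+\kappa|F|\ln(13/0.024)\le1+19|F|$ such steps.

*Steps with $E_j>13$.* List the magnitudes of $x_F$ as $a_1,a_2,\dots$ in reverse order of selection. Put $Y_i=\sum_{l\le i}a_l$ and $Z_i=\sum_{l\le i}a_l^2$. Let $n_i$ count the steps in this range that pick outside $T$ while exactly $i$ locations of $F$ remain unpicked. At such a step, pairing the residual with $y$ gives

$$E_j\le C_jY_i+\sqrt{\kappa E_j}\le C_jY_i+E_j/2.$$

Hence $i\ge1$ and $1/E_{j+1}-1/E_j\ge C_j^2/E_j^2\ge1/(4Y_i^2)$. By (14), the squared residual is at least $Z_i/\kappa$ as long as at least $i$ locations of $F$ remain. Telescoping gives $\sum_{l\ge i}n_l/(4Y_l^2)\le\kappa/Z_i$. Multiply by $Y_i^2-Y_{i-1}^2$ and sum over $i$:

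$$\sum_ln_l\le4\kappa\sum_i\alpha_i,\qquad\alpha_i:=\frac{Y_i^2-Y_{i-1}^2}{Z_i}.$$

Put $q_i=Y_{i-1}a_i/Z_i$. With the convention $Y_0^2/Z_0=0$, we have $Y_i^2/Z_i-Y_{i-1}^2/Z_{i-1}\le\alpha_i-q_i^2$. Summing gives $\sum q_i^2\le\sum\alpha_i$. Also $\alpha_i\le2q_i+1\le q_i^2/2+3$, so $\sum\alpha_i\le6|F|$. Including correct picks, this range has at most $(24\kappa+1)|F|\le74|F|$ steps.

Altogether, $K\le0.93K+93|F|+1$. For $K\ge280$ this gives $|F|\ge K/1400$, which proves the claim. □

### E. Coherence

For matrices with unit-norm columns, let $\mu$ be the largest absolute inner product of distinct columns. In terms of $\mu$, the effect of OMP voters can be determined up to an additive constant.

**Theorem 5:** Use the gradual rule. Let a fraction $\pi\in[0,1/2)$ of the voters be OMP and the rest be thresholding pursuits. Every $K$-sparse signal is recovered from noiseless data if

$$(3-2\pi)K<1+1/\mu.$$

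For every $K\ge3$, recovery of some $K$-sparse signal fails on a matrix with $1+1/\mu=\lceil(3-2\pi)(K-1)\rceil$.

*Proof:* The condition implies $2K<1+1/\mu$, under which OMP finds the support $T$ [3]. So $\sum_Tw_i\le(1-\pi)K$, and (4) gives $\|e\|_1\le(3-2\pi)K\|e\|_\infty$. The row of $\Phi^T\Phi e=0$ at a largest entry of $e$ gives $(1+1/\mu)\|e\|_\infty\le\|e\|_1$. Hence $e=0$.

For the converse, take $p=1$, $s_j=d=1$, $N=\lceil(1-2\pi)k\rceil-1$ and $\gamma=n/(n-1)$. The columns have unit norm, $\mu=1/(n-1)$ and $n=\lceil(3-2\pi)k\rceil$. Condition (6) holds, and $N+\pi k<(1-\pi)k$. Lemma 1 and case 2 of Lemma 2 apply with $q=1-\pi$. □

## IV. NUMERICAL ILLUSTRATION

The table evaluates the bounds proved above for the gradual rule.

| Order | Thresholding pursuits (exact) | With OMP added (upper bound) | BP (exact) [2] |
|---|---|---|---|
| $2K$ | 0.5 | 0.6 | 0.7071 |
| $3K$ | 0.7321 | 0.7420 | 0.8165 |
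| $4K$ | 0.8229 | 0.8245 | 0.8660 |

One instance can be checked by hand. Let $K=4$, and let $\Phi$ be an $8\times9$ matrix with $\Phi^T\Phi=(9I-hh^T)/8$, where

$$h=(1,1,1,1,-1,-1,-1,-1,-1),\qquad x=(6,1,1,1,0,0,0,0,0).$$

Here $\mu=1/8$, so BP and OMP recover every 4-sparse signal [3]. The initial correlations are proportional to $x-h=(5,0,0,0,1,1,1,1,1)$. By Lemma 1, every thresholding pursuit returns location 1 and three of the last five locations. Under gradual weights from any number of these voters, $x$ costs 3, while the feasible vector $x-h$ costs 2.

## V. CONCLUSION

For committees of thresholding pursuits, the best RIP condition for GP-Wℓ₁ at order $tK$, with $t\ge2$ and large $K$, is given by (2) with $\theta=1$. It is strictly more demanding than the condition for BP, and neither gradual weights nor additional such voters improve it. Under gradual weights, adding OMP raises the order-$2K$ threshold, but not past $3/5$. Its exact value in that case remains open. These are worst-case results, and they do not contradict the average gains reported in [9].
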